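# The Optimal Calibration Error of a Differentially Private Bootstrap for Bounded Multivariate Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private comparisons of multivariate means can be calibrated by a parametric bootstrap, whose usual justification is asymptotic. We determine how accurate such a calibration can be for $n$ i.i.d. observations from an arbitrary distribution on a known $d$-dimensional cube, under pure $\varepsilon$-differential privacy with $\varepsilon\le1$. Calibration error is the total variation distance between the bootstrap law and the conditional law of the actual error given that bootstrap law, on average. For $n\ge Cd/\varepsilon^2$ we construct a private mean whose added noise is of the order of the Laplace Mechanism and whose calibration error is at most $e^{-cd/\varepsilon}$. We prove that no private release of comparable accuracy has worst-case calibration error below $e^{-Cd/\varepsilon}$. We also give a high-dimensional regime in which no private bootstrap approximates the law of the ordinary Laplace mean. In fixed dimension, our construction yields a private Hotelling test with the classical local power and a level error of at most $\exp(-cn/\log^6n)$.

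## 1 Introduction

A privatized mean supports inference only if the distribution of its error is known. The privacy noise has a known law. The sampling error depends on the population, and anything learned about it must again be privatized.

Dunsche, Kutta and Dette (2022) address this problem for two samples on a cube. They publish means with Laplace noise and private covariance matrices, and they calibrate Hotelling's statistic by simulating a Gaussian error plus Laplace noise. They prove that the level is asymptotically correct for fixed dimension and privacy parameter. Their simulations show good accuracy also in higher dimensions and under strong privacy. We ask how accurate a bootstrap of this kind can be, uniformly over the population.

**Related works:** Ferrando et al. (2022) study private parametric bootstraps asymptotically. Finite sample guarantees are available in parametric models (Karwa and Vadhan, 2018; Awan and Wang, 2025), and by permutation when the two distributions coincide (Kim and Schrab, 2023). Without privacy, Romano and Wolf (2000), Martinez-Taboada and Ramdas (2026) and Ming et al. (2026) give valid and asymptotically efficient intervals for a bounded scalar mean. These methods control coverage, but do not supply an estimator with a known error law. Narayanan (2022) gives nearly optimal sample sizes for private Gaussian mean testing when only the decision is published.

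Closest to our construction are methods that turn non-Gaussian observations into nearly Gaussian ones (Brennan et al., 2018; Lou et al., 2024). They start from specific parametric families and inflate the variance by a factor that grows as the tolerated error shrinks. We borrow three further ideas:

- Topping up sampling noise to a prescribed variance appears, for Gaussian data, in Ghazi et al. (2023).
- Poisson products as unbiased estimates of exponentials are used by Beskos et al. (2006).
- Our covariance step is a pure privacy variant of Wishart-type sampling (Sheffet, 2019; Alabi et al., 2023).

**Our contributions:** All results concern i.i.d. data on $[-m,m]^d$ and pure $\varepsilon$-differential privacy (DP) with $\varepsilon\le1$.

First, if $d\gtrsim\varepsilon^{-2}$ and $d/\varepsilon^3\lesssim n\lesssim d^{5/2}/\varepsilon$, no private algorithm approximates the error law of the Laplace mean on ellipsoids for all populations (Theorem 3.2). Second, we modify the mean so that its error follows the published law. The main tool is an explicit random reweighting that makes the error Gaussian up to an exponentially small distance, with arbitrarily small relative loss of variance (Proposition 3.3, Theorem 3.4). Third, we prove a matching lower bound. For a noise level $md/(n\varepsilon)\lesssim\sigma\lesssim m\sqrt{d/n}$, the optimal calibration error in the sense of Definition 2.2 is
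$$\exp\Big\{-\Theta\Big(\frac{\varepsilon n^2\sigma^2}{m^2d}\Big)\Big\}$$
(Theorem 3.5, Corollary 3.6). Section 4 applies the construction to mean comparison. The Appendix contains all proofs.

## 2 Mathematical background

This section recalls privacy and the private bootstrap, and defines calibration error. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the Loewner order. For a symmetric matrix $M$, the matrix $M\vee c$ is obtained by raising all eigenvalues below $c$ to $c$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Differential privacy

**Definition 2.1.** A randomized algorithm $\mathcal A$ is $\varepsilon$-DP if $\mathbb P(\mathcal A(\mathbf x)\in E)\le e^\varepsilon\,\mathbb P(\mathcal A(\mathbf x')\in E)$ for every event $E$ and all samples $\mathbf x,\mathbf x'$ that differ in one observation.

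If the samples differ in $k$ observations, the inequality holds with $e^{k\varepsilon}$ (group privacy). Post-processing preserves privacy.

### 2.2 The private parametric bootstrap

Let $X_1,\dots,X_n\in[-m,m]^d$ have law $P$, mean $\mu$ and covariance $\Sigma$. For each of their two samples, Dunsche et al. (2022) publish
$$\bar X^{DP}=\bar X+Z,\qquad Z_1,\dots,Z_d\ \text{i.i.d. } \mathrm{Lap}(0,b),\qquad b=\frac{8md}{n\varepsilon},\tag{2.1}$$
together with a private covariance estimate $\hat\Sigma^{DP}$. Their bootstrap replaces the law of $\bar X^{DP}-\mu$ by the convolution of $\mathcal N(0,\hat\Sigma^{DP}/n)$ with the law of $Z$. Noise of order $b$ per coordinate is unavoidable for releasing the mean under pure DP when $b\le m$ (Hardt and Talwar, 2010).

### 2.3 Calibration error

A *release* is a randomized algorithm that outputs an estimate $\hat\mu$ and a probability measure $\hat L$ on $\mathbb R^d$, its bootstrap law. Let $w^*$ denote a draw from $\hat L$.

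**Definition 2.2.** The *calibration error* of a release at $P$ is
$$\mathrm{cal}(P)=d_{TV}\big((\hat L,\ \hat\mu-\mu),\ (\hat L,\ w^*)\big).$$
The release is *$\sigma$-accurate* if for every $P$, with probability at least $1/2$,
$$\int ww^T\,\hat L(dw)\preceq2\,(\Sigma/n+\sigma^2I).$$

Equivalently, $\mathrm{cal}(P)$ is the expected total variation distance between $\hat L$ and the conditional law of $\hat\mu-\mu$ given $\hat L$. It bounds the level error of every bootstrap test based on $\hat\mu-\mu$ and $\hat L$. This includes statistics such as Hotelling's, whose weights depend on the published covariance.

## 3 Calibration of private means

The following conditions hold throughout.

**Assumption 3.1.**

1. The observations $X_1,\dots,X_n$ are i.i.d. with a law $P$ on $[-m,m]^d$, where $m$ is known.
2. The privacy parameter satisfies $0<\varepsilon\le1$.

The covariance matrix may be singular, and $P$ may be discrete.

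### 3.1 Limits of the Laplace Mechanism

Let $L_P$ be the law of $\bar X^{DP}-\mu$ in (2.1). We compare laws on the acceptance regions of Hotelling-type statistics:
$$d_E(L,L')=\sup_{H\succ0}\big|L\{w:w^THw<1\}-L'\{w:w^THw<1\}\big|.$$

**Theorem 3.2.** *There is a universal constant $C_1$ with the following property. Suppose that*
$$d\ge\frac{C_1}{\varepsilon^2},\qquad\frac{C_1d}{\varepsilon^3}\le n\le\frac{d^{5/2}}{C_1\varepsilon}.$$
*For every $\varepsilon$-DP algorithm that maps $n$ observations to a probability measure $\hat L$, there is a $P$ with $\mu=0$ and $\Sigma\succeq m^2I/2$ such that*
$$\mathbb P\big(d_E(\hat L,L_P)>0.4\big)\ge0.9.$$

Thus no improvement of the covariance estimator makes the bootstrap of Section 2.2 uniformly consistent for $L_P$ in this range. If $\hat L$ is computed from a second, independent sample, the theorem gives $\mathrm{cal}(P)>1/3$. It does not determine the level of the particular test of Dunsche et al., which uses a single ellipsoid. The proof is a packing argument in the manner of Hardt and Talwar (2010), and the exponent $5/2$ corresponds to the pure DP rate for two-way marginals (Nikolov, 2023).

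### 3.2 A reweighted mean

We now publish a slightly inflated covariance matrix first. We then add hidden, data-dependent noise that brings the error of the mean up to the published law. Matching covariances leaves the higher cumulants of the data uncorrected, so we also use random weights.

For $0<\theta\le1/4$ put $a=1/(1-\theta)$. Let $V$ have the generalized inverse Gaussian density
$$\frac{a^2}{\sqrt{2\pi}}\,v^{-5/2}\exp\Big\{-\frac{(a-\theta v)^2}{2v}\Big\},\quad v>0,\qquad\text{and set}\quad T=a-\theta V.\tag{3.1}$$
To sample $V$, propose $v=a^2/\chi^2_3$ and accept with probability $e^{-\theta^2v/2}$. This pair satisfies
$$\mathbb E\,e^{zT-z^2V/2}=1+z\qquad(z\ge-\theta).\tag{3.2}$$

Each observation $x$ will enter with weight $T$ and remove $Vxx^T$ from the covariance of the added noise. Since (3.2) is linear in $z$, its average effect on the moment generating function formally involves only $\mathbb Ex$. A Poisson number of observations turns this effect into a pure shift. The next result makes this rigorous.

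**Proposition 3.3.** *Let $0<\theta\le1/4$ and $0<\eta^2\le\theta^3/8$. Let $x_1,x_2,\dots$ be i.i.d. in $\mathbb R^d$ with $\|x_1\|\le\eta$ and $\bar n\,\mathbb Ex_1x_1^T\preceq(1-\theta)^4I$. Independently, take $N\sim\mathrm{Poi}(\bar n)$, $G\sim\mathcal N(0,I)$ and i.i.d. pairs $(T_j,V_j)$ from (3.1). Then*
$$W=\sum_{j=1}^NT_jx_j+\Big\{\Big(I-\sum_{j=1}^NV_jx_jx_j^T\Big)\vee\theta\Big\}^{1/2}G\tag{3.3}$$
*satisfies*
$$d_{TV}\big(W,\ \mathcal N(\bar n\,\mathbb Ex_1,I)\big)\le\frac{3d}{\eta^2}\exp\Big(-\frac{\theta^4}{2\eta^2}\Big).$$

Computing $W$ does not require knowledge of $\mathbb Ex_1$. The following algorithm combines (3.3) with private centering and scaling.

> **Algorithm 1: Calibrated private mean**
>
> **Input:** $X_1,\dots,X_n$, bound $m$, privacy level $\varepsilon$, tolerance $\theta$, noise level $\sigma$.
>
> Put $n_0=\lceil\theta n\rceil$, $\bar n=(1-5\theta)n$, $\lambda=n\sigma^2$, $s=n^2\sigma^2/(4m^2d)$ and $\ell=\lceil\theta\varepsilon s/3\rceil$.
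>
> 1. Add i.i.d. $\mathrm{Lap}(0,2md/(n_0\varepsilon))$ noise to the mean of $X_1,\dots,X_{n_0}$. Project onto the cube to obtain $\tilde\mu$. Put $U_i=X_i-\tilde\mu$.
> 2. Put $A=\lambda I+n_0^{-1}\sum_{i=n_0+1}^{2n_0}U_iU_i^T$. Draw independent $Q_1,Q_2\sim\mathrm{Wishart}_d(\ell,I)$ and set
> $$F=Q_2^{-1/2}Q_1Q_2^{-1/2},\qquad\Lambda=A^{1/2}FA^{1/2},\qquad\Gamma=\frac{\Lambda\vee(\lambda/2)}{(1-\theta)^6\,\bar n}.$$
> 3. Put $x_j=\Gamma^{-1/2}U_{2n_0+j}/\bar n$. Compute $W$ from (3.3), with $N$ replaced by $\min(N,n-2n_0)$ and $G$ by $G\,\mathbf 1\{\|G\|\le\sqrt s/2\}$. Draw $Z$ with i.i.d. $\mathrm{Lap}(0,\theta)$ entries.
>
> **Output:** $\hat\mu=\tilde\mu+\Gamma^{1/2}(W+Z)$ and $\Gamma$.

The bootstrap law $\hat L$ is the law of $\Gamma^{1/2}(G^*+Z^*)$, where $G^*\sim\mathcal N(0,I)$ and $Z^*$ is an independent copy of $Z$. As in Section 2.2, it is a Gaussian law convolved with Laplace noise. Its covariance is $(1+2\theta^2)\Gamma$.

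**Theorem 3.4.** *Let $0<\theta\le1/10$, $n\ge1/\theta$ and $\sigma\ge\theta^{-4}b$, with $b$ from (2.1).*

1. *Algorithm 1 is $\varepsilon$-DP.*
2. *For every $P$, with probability at least $1-C\theta$,*
$$\Sigma/n+\sigma^2I\preceq\Gamma\preceq(1+C\theta)(\Sigma/n+\sigma^2I).$$
3. *For every $P$,*
$$\mathrm{cal}(P)\le\delta(n,\sigma):=C\exp\Big(-c\,\theta^4\,\frac{\varepsilon n^2\sigma^2}{m^2d}\Big)+e^{-\theta^2n/2}.$$

### 3.3 Optimality

The exponent in Theorem 3.4 has the best possible order. The lower bound needs only that the release claims to be precise in one direction, for one population. Let $\mathbf e=(1,\dots,1)^T/\sqrt d$.

**Theorem 3.5.** *Let $0<\tau\le m\sqrt{d/n}/48$. Consider an $\varepsilon$-DP release and a law $P_0$ on the cube under which, with probability at least $1/2$,*
$$\hat L\{w:|\langle\mathbf e,w\rangle|\le\tau\}\ge1/2.\tag{3.4}$$
*Then*
$$\sup_P\mathrm{cal}(P)\ge\frac1{22}\exp\Big(-48^2\,\frac{\varepsilon n^2\tau^2}{m^2d}\Big).$$
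*The supremum may be restricted to mixtures of $P_0$ with one corner of the cube.*

Let $\delta^*(\sigma)$ be the infimum of $\sup_P\mathrm{cal}(P)$ over all $\varepsilon$-DP, $\sigma$-accurate releases.

**Corollary 3.6.** *There is a universal constant $C_0$ such that, for $C_0md/(n\varepsilon)\le\sigma\le m\sqrt{d/n}/96$,*
$$\exp\Big(-C\,\frac{\varepsilon n^2\sigma^2}{m^2d}\Big)\le\delta^*(\sigma)\le\exp\Big(-c\,\frac{\varepsilon n^2\sigma^2}{m^2d}\Big).$$
*In particular, if $\sigma=C_0md/(n\varepsilon)$ and $n\ge(96C_0)^2d/\varepsilon^2$, then $\delta^*(\sigma)=e^{-\Theta(d/\varepsilon)}$.*

**Example 3.1.** Let $\varepsilon=1$ and $n=d^2$, with $d$ large. By Theorem 3.2, every private bootstrap for the Laplace mean is likely to misjudge some ellipsoid by more than $0.4$ for some population. At the cost of a constant factor in the noise, Algorithm 1 has calibration error at most $e^{-cd}$ for all populations. No release of that accuracy achieves $e^{-Cd}$ once $C$ is large.

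**Remark 3.7.** Theorem 3.5 concerns the whole error law, conditionally on $\hat L$ and for unknown $\mu$. It does not exclude a smaller level error for one fixed test.

## 4 Mean comparison

Consider independent samples of sizes $n_1,n_2$ from two laws on the cube, and the hypothesis $H_0:\mu_X=\mu_Y$. Apply Algorithm 1 to each sample, with parameters $\theta,\sigma_1,\sigma_2$ as in Theorem 3.4, and put
$$t^{\mathrm{cal}}=(\hat\mu_X-\hat\mu_Y)^T(\Gamma_X+\Gamma_Y)^{-1}(\hat\mu_X-\hat\mu_Y).$$
The bootstrap version $t^*$ replaces $\hat\mu_X-\hat\mu_Y$ by $w_X^*-w_Y^*$. We reject when $t^{\mathrm{cal}}$ exceeds $q^*$, the $(1-\alpha)$-quantile of $t^*$ given $\Gamma_X,\Gamma_Y$.

**Corollary 4.1.**

1. *The test is $\varepsilon$-DP. For any two laws with equal means, whatever their covariances,*
$$\big|\mathbb P(t^{\mathrm{cal}}>q^*)-\alpha\big|\le\delta(n_1,\sigma_1)+\delta(n_2,\sigma_2).$$
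*The same holds if $q^*$ is the $(1-\alpha)(B+1)$-th smallest of $B$ bootstrap draws, provided this index is an integer.*
2. *Fix $d,m,\varepsilon$, and let $n=n_1+n_2\to\infty$ with $n_1/n\to\xi\in(0,1)$. Choose $\theta=1/\log n$ and $\sigma_1=\sigma_2=m/(\sqrt n\log n)$. For large $n$, the level error is at most $\exp(-c'n/\log^6n)$, where $c'=c'(d,\varepsilon,\xi)>0$. Suppose also that both laws have a fixed invertible covariance $\Sigma$ and that $\sqrt{n_1n_2/n}\,(\mu_X-\mu_Y)\to h$. Then the power of the test with the exact quantile $q^*$ tends to*
$$\mathbb P\big(\chi^2_d(h^T\Sigma^{-1}h)>q_{1-\alpha}\big),$$
*where $q_{1-\alpha}$ is the $(1-\alpha)$-quantile of $\chi^2_d$. This is the limiting power of Hotelling's non-private test.*

## 5 Conclusion

For bounded data, a private parametric bootstrap can be made exponentially accurate, uniformly over the population, by adapting the mean to the published law. The exponent is optimal up to constants in the range of Corollary 3.6. The constants are not optimized, and the factor $\theta^{-4}$ is large. We have not run simulations and make no claim about performance at moderate sample sizes.

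## A Proofs and technical details

We write $\varphi_r$ for the $\mathcal N(0,r)$ density and use four standard facts.

- **(F1)** (Tropp, 2012.) Independent random symmetric $d\times d$ matrices satisfy $\mathbb E\operatorname{tr}\exp\sum Y_i\le\operatorname{tr}\exp\sum\log\mathbb Ee^{Y_i}$. If they are centered, $\|Y_i\|\le r$ and $\|\sum\mathbb EY_i^2\|\le v$, then $\mathbb P(\|\sum Y_i\|>t)\le2d\exp\{-t^2/(2v+2rt/3)\}$.
- **(F2)** (Davidson and Szarek, 2001.) For $\ell\ge d$, all singular values of an $\ell\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt\ell$, except with probability $2e^{-t^2/2}$.
- **(F3)** If $f$ is $L$-Lipschitz and $M,M'$ are symmetric, then $\|f(M)-f(M')\|_F\le L\|M-M'\|_F$. Indeed, in terms of eigenpairs, the squared left side is $\sum_{i,j}(f(\lambda_i)-f(\lambda_j'))^2\langle u_i,u_j'\rangle^2$.
- **(F4)** (Lovász and Vempala, 2007.) A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation.

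### A.1 Proof of Theorem 3.2

By scaling, take $m=1$. Put
$$k=\Big\lfloor\min\Big(\frac d8,\frac{n\varepsilon}d\Big)\Big\rfloor,\quad p=\frac{kd}{64n\varepsilon}\le\frac1{64},\quad\rho=\frac{pd}k=\frac{d^2}{64n\varepsilon},\quad\omega=2nb^2=\frac{2^{13}\rho}\varepsilon.$$
Both $k\varepsilon^2$ and $k\rho^2$ can be made arbitrarily large by the choice of $C_1$. For $k\varepsilon^2$ this is immediate. If $n\varepsilon\ge d^2/8$, then $k\ge d/16$ and $k\rho^2\ge C_1^2/2^{16}$. Otherwise $\rho\ge1/8$.

*The family.* Let $P_0$ be uniform on $\{\pm1\}^d$, and let $v=(v_1,\dots,v_k)$ consist of independent draws from $P_0$. Under $P_v$, an observation is drawn from $P_0$ with probability $1-p$, and otherwise equals $\pm v_j$ with uniform sign and index. Then $P_v$ is centered, with covariance
$$\Sigma_v=(1-p)I+\rho A_v,\qquad A_v=d^{-1}\sum_jv_jv_j^T.$$
Call $v$ *regular* if $\|A_v\|_F^2\le2k$. The variable $\|A_v\|_F^2-k$ is nonnegative with mean $k(k-1)/d\le k/8$. So $v$ is regular with probability at least $7/8$.

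*Separation.* Let $\Pi$ be an orthogonal projection of rank at most $k$, and put $Q=n\|\Pi\bar X^{DP}\|^2$. Under $P_v$,
$$\mathbb EQ=(1-p+\omega)\operatorname{rank}\Pi+\rho\operatorname{tr}(\Pi A_v).$$
Independent centered vectors satisfy $\operatorname{Var}\|\sum y_i\|^2\le\sum\mathbb E\|y_i\|^4+2\|\sum\operatorname{Cov}y_i\|_F^2$. Apply this to the $n$ data terms and the $d$ Laplace terms. For regular $v$, using $n\ge d$ and $\rho\le\omega$,
$$\operatorname{Var}Q\le k(1+\rho)+6k\omega^2+2k(1+\omega+\sqrt2\rho)^2\le Ck(1+\omega)^2.$$

Let $\Pi_v$ project onto the span of $v$, so that $\operatorname{tr}(\Pi_vA_v)=k$. Suppose that $v,v'$ are regular and $\operatorname{tr}(\Pi_vA_{v'})\le k/2$. With $\Pi=\Pi_v$, the two means of $Q$ differ by at least $\rho k/2$. By Chebyshev's inequality, a threshold midway between them errs with probability at most $C(1/(k\rho^2)+1/(k\varepsilon^2))\le0.05$ under each law. The set $\{\|\Pi w\|^2<t\}$ is an increasing union of centered ellipsoids. Hence
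$$d_E(L_{P_v},L_{P_{v'}})\ge0.9.\tag{A.1}$$

For fixed $v$ and $G\sim\mathcal N(0,I)$,
$$\mathbb Ee^{\|\Pi_vv_1'\|^2/4}=\mathbb Ee^{\langle\Pi_vG,v_1'\rangle/\sqrt2}\le\mathbb Ee^{\|\Pi_vG\|^2/4}\le2^{k/2}.$$
Therefore $\mathbb P_{v'}(\operatorname{tr}(\Pi_vA_{v'})>k/2)\le e^{-kd/8}2^{k^2/2}\le e^{-kd/16}$.

Now fix a measure $L$, and consider the set of regular $v$ with $d_E(L,L_{P_v})\le0.4$. If $v$ is one member, (A.1) forces every member $v'$ to satisfy $\operatorname{tr}(\Pi_vA_{v'})>k/2$. So this set has probability at most $e^{-kd/16}$.

*Privacy.* A sample from $P_v$ arises from a sample from $P_0$ by independently overwriting $\mathrm{Bin}(n,p)$ entries. By group privacy, the probability of any output event under $P_v$ is at most $(1-p+pe^\varepsilon)^n\le e^{2np\varepsilon}=e^{kd/32}$ times its probability under $P_0$. Under $P_0$, the output does not depend on $v$. Fubini's theorem gives
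$$\mathbb E_v\Big[\mathbf 1\{v\text{ regular}\}\,\mathbb P_{P_v}\big(d_E(\hat L,L_{P_v})\le0.4\big)\Big]\le e^{-kd/32}.$$
For some regular $v$, the inner probability is thus at most $\frac87e^{-kd/32}\le0.1$. ∎

### A.2 Properties of the weights

**Lemma A.1.** *Formula (3.1) defines a probability density with mean $a$, and (3.2) holds. Moreover:*

1. *If $0\le u\le\theta$ and $t=\theta u-u^2/2$, then $\mathbb Ee^{tV}\le e^{a\theta u}$. In particular, $\mathbb Ee^{tV}\le e^{3t}$ for $0\le t\le\theta^2/2$.*
2. *If $\theta r\ge2a$, then*
$$\int_{\mathbb R}\Big|\mathbb E\big[\varphi_{r-V}(t-T);\,V<r\big]-\Big(1+\frac tr\Big)\varphi_r(t)\Big|\,dt\le2e^{-\theta^2r/8}.$$

*Proof.* Let $h_a(v)=a(2\pi)^{-1/2}v^{-3/2}e^{-a^2/(2v)}$ be the density of the first passage time of Brownian motion to level $a$. For $w,y\ge0$, its Laplace transform and the strong Markov property give
$$\int_0^\infty h_a(v)e^{-w^2v/2}dv=e^{-aw},\qquad\int_0^rh_a(v)\varphi_{r-v}(y)\,dv=\varphi_r(a+y).$$
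Treat $a$ as a free parameter and apply $1-a\partial_a$. This turns $h_a$ into $g(v)=a^2h_a(v)/v$, so that
$$\int_0^\infty g(v)e^{-w^2v/2}dv=(1+aw)e^{-aw},\tag{A.2}$$
$$\int_0^rg(v)\varphi_{r-v}(y)\,dv=\Big(1+\frac{a(a+y)}r\Big)\varphi_r(a+y).\tag{A.3}$$

The function in (3.1) equals $a^{-1}e^{a\theta}g(v)e^{-\theta^2v/2}$, and $1+a\theta=a$. So (A.2) with $w=\theta$ shows that it integrates to one. Its mean is $ae^{a\theta}\int h_a(v)e^{-\theta^2v/2}dv=a$. Taking $w=\theta+z$ in (A.2) gives (3.2).

With $z=-u$, identity (3.2) reads $\mathbb Ee^{tV}=(1-u)e^{au}\le e^{(a-1)u}=e^{a\theta u}$. Since $\theta u\le2t$ and $a\le4/3$, part 1 follows.

For part 2, put $y=t-a+\theta r$. Then
$$\varphi_{r-v}(t-a+\theta v)=\varphi_{r-v}(y)\,e^{\theta y-\theta^2(r-v)/2}.$$
If $y\ge0$, then (A.3) and $a+y=t+\theta r$ yield
$$\begin{aligned}\mathbb E[\varphi_{r-V}(t-T);V<r]&=\frac{e^{\theta t+\theta^2r/2}}a\Big(1+a\theta+\frac{at}r\Big)\varphi_r(t+\theta r)\\&=\Big(1+\frac tr\Big)\varphi_r(t).\end{aligned}$$
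So the two functions agree for $t\ge-\theta r/2$. The first is nonnegative with integral at most one, and the second has integral one. On $t<-\theta r/2$, the mass of the first is therefore at most that of the second. Their $L^1$ distance is at most
$$2\int_{\theta r/2}^\infty\Big(1+\frac tr\Big)\varphi_r(t)\,dt\le2\Big(\frac12+\frac1{\sqrt{2\pi r}}\Big)e^{-\theta^2r/8}\le2e^{-\theta^2r/8}.\qquad∎$$

### A.3 Proof of Proposition 3.3

Fix a measurable $f:\mathbb R^d\to[0,1]$. Put $\psi(w,M)=\mathbb Ef(w+M^{1/2}G)$ if $M\succ0$, and $\psi(w,M)=0$ otherwise. For $M\succeq\theta I$, this function is smooth in $w$, with $\|\nabla_w\psi\|\le\theta^{-1/2}$.

*One observation.* Fix $M\succeq\theta I$ and $0<\|x\|\le\eta$. Put $r=1/(x^TM^{-1}x)\ge\theta/\|x\|^2$, so that $\theta r\ge8/\theta\ge2a$. The matrix $M-vxx^T$ is positive definite exactly when $v<r$, and it is positive semidefinite at $v=r$. Define
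$$f_1(t)=\mathbb Ef\big(w+tx+(M-rxx^T)^{1/2}G\big).$$
For $v<r$ and $z\in\mathbb R$ we have $\psi(w+zx,M-vxx^T)=\int f_1(t)\varphi_{r-v}(t-z)\,dt$. Differentiating in $z$ at $z=v=0$ gives
$$\psi(w,M)+\langle x,\nabla_w\psi(w,M)\rangle=\int f_1(t)\Big(1+\frac tr\Big)\varphi_r(t)\,dt.$$
By Lemma A.1, the remainder
$$\mathcal R(w,M,x)=\mathbb E\psi(w+Tx,M-Vxx^T)-\psi(w,M)-\langle x,\nabla_w\psi(w,M)\rangle$$
satisfies
$$|\mathcal R(w,M,x)|\le2e^{-\theta^3/(8\|x\|^2)}\le\frac{2\|x\|^2}{\eta^2}\,e^{-\theta^3/(8\eta^2)}.\tag{A.4}$$
The last step uses that $y^{-1}e^{-\theta^3/(8y)}$ increases on $(0,\theta^3/8]$. For $x=0$ the remainder vanishes.

*Interpolation.* Let $(N_t)_{0\le t\le1}$ be a Poisson process of rate $\bar n$ with $N_1=N$. Define
$$w_t=\sum_{j\le N_t}T_jx_j+(1-t)\,\bar n\,\mathbb Ex_1,\qquad M_t=I-\sum_{j\le N_t}V_jx_jx_j^T.$$
Let $\zeta$ be the first time at which $M_t\succeq\theta I$ fails, with $\zeta=\infty$ if there is none. Between jumps, $w_t$ moves with velocity $-\bar n\,\mathbb Ex_1$. Compensating the jumps (Dynkin's formula) gives
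$$\mathbb E\psi(w_{1\wedge\zeta},M_{1\wedge\zeta})-\psi(w_0,I)=\bar n\,\mathbb E\int_0^{1\wedge\zeta}\mathcal R(w_t,M_t,x')\,dt,$$
where $x'$ is an independent copy of $x_1$.

Here $\psi(w_0,I)$ is the mean of $f$ under $\mathcal N(\bar n\,\mathbb Ex_1,I)$. On $\{\zeta>1\}$, the value $\psi(w_1,M_1)$ is the conditional mean of $f(W)$ given everything except $G$. Since $\bar n\,\mathbb E\|x_1\|^2\le d$, (A.4) implies
$$d_{TV}\big(W,\mathcal N(\bar n\,\mathbb Ex_1,I)\big)\le\mathbb P(\zeta\le1)+\frac{2d}{\eta^2}e^{-\theta^3/(8\eta^2)}.\tag{A.5}$$

*The stopping probability.* Apply Lemma A.1 with $u=\theta^2$, so that $t=\theta^3(1-\theta/2)$. Using $e^y-1\le y/(1-y)$ for $y=a\theta^3\le\theta/2$,
$$\mathbb Ee^{tV}-1\le\frac{a\theta^3}{1-\theta/2}=\frac{at}{(1-\theta/2)^2}\le a^2t.$$
Put $\gamma=t/\eta^2$ and $K=\mathbb E\exp(\gamma V_1x_1x_1^T)$. Convexity of the exponential gives
$$0\preceq K-I\preceq\eta^{-2}(\mathbb Ee^{tV}-1)\,\mathbb Ex_1x_1^T\preceq\frac{\gamma(1-\theta)^2}{\bar n}I.$$
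The event $\{\zeta\le1\}$ equals $\{\|\sum_{j\le N}V_jx_jx_j^T\|>1-\theta\}$. By Markov's inequality and (F1), applied conditionally on $N$,
$$\mathbb P(\zeta\le1)\le e^{-\gamma(1-\theta)}\,d\,\mathbb E\|K\|^N\le d\,e^{-\gamma\theta(1-\theta)}\le d\,e^{-\theta^4/(2\eta^2)}.$$
Insert this in (A.5) and use $\theta^3/8\ge\theta^4/2$. ∎

### A.4 Proof of Theorem 3.4

Put $R=2m\sqrt d$ and $\eta=2/\sqrt s$. For every data set, $\|U_i\|\le R$ and $\Gamma\succeq\lambda I/(2\bar n)$. With $\bar n\ge n/2$ and the assumption on $\sigma$, this gives
$$s\ge\frac{16d}{\theta^8\varepsilon^2},\qquad\frac{R^2}{\lambda n_0}\le\frac1{\theta s},\qquad\|x_j\|^2\le\frac{2R^2}{\lambda\bar n}\le\eta^2.\tag{A.6}$$
It follows that $\eta^2\le\theta^3/8$ and $100d/\theta^2\le\ell\le2\theta\varepsilon s/3$.

*Part 1.* The three steps read disjoint observations. It suffices to show that each is $\varepsilon$-DP for fixed outputs of the earlier steps. Step 1 is the Laplace Mechanism.

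In Step 2, $F$ given $Q_2$ is $\mathrm{Wishart}_d(\ell,Q_2^{-1})$. Integrating out $Q_2$ shows that $F$ has density proportional to $\det(F)^{(\ell-d-1)/2}\det(I+F)^{-\ell}$. The map $F\mapsto\Lambda$ has Jacobian $\det(A)^{(d+1)/2}$. So $\Lambda$ has density
$$c_{d,\ell}\,\det(A)^{\ell/2}\det(\Lambda)^{(\ell-d-1)/2}\det(A+\Lambda)^{-\ell}.$$
By the matrix determinant lemma and (A.6), deleting one term $U_iU_i^T/n_0$ lowers each of $\log\det A$ and $\log\det(A+\Lambda)$ by a number in $[0,1/(\theta s)]$. Replacing an observation thus changes the log density by at most $3\ell/(2\theta s)\le\varepsilon$.

In Step 3, let $W^{(j)}$ be the vector obtained by setting $x_j=0$. It depends on neither $x_j$ nor $V_j$. The function $y\mapsto\sqrt{\max(y,\theta)}$ is $(2\sqrt\theta)^{-1}$-Lipschitz, and the truncated $G$ has norm at most $1/\eta$. By (F3),
$$\|W-W^{(j)}\|\le|T_j|\,\eta+\frac{V_j\eta}{2\sqrt\theta}\le\frac{\eta(1+V_j)}{\sqrt\theta}.$$
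The log density of $Z$ is $(\sqrt d/\theta)$-Lipschitz. Given $N$, $G$ and the weights, the log densities of $W+Z$ and $W^{(j)}+Z$ therefore differ everywhere by at most $\kappa(1+V_j)$, where
$$\kappa=\sqrt d\,\eta\,\theta^{-3/2}\le\theta^{5/2}\varepsilon/2\le\min(\theta^2/2,\ \varepsilon/8).$$
Lemma A.1 gives $\mathbb Ee^{\kappa(1+V_j)}\le e^{4\kappa}$, and Jensen's inequality gives $\mathbb Ee^{-\kappa(1+V_j)}\ge e^{-4\kappa}$. Average first over $V_j$ and then over the other randomness. For every value of $x_j$, the density of $W+Z$ lies within a factor $e^{4\kappa}$ of that of $W^{(j)}+Z$. Step 3 is thus $8\kappa$-DP, and $8\kappa\le\varepsilon$.

*Part 2.* Condition on $\tilde\mu$. The remaining $U_i$ are i.i.d. with second moment matrix $S=\Sigma+(\mu-\tilde\mu)(\mu-\tilde\mu)^T$. Put $\bar S=S+\lambda I$. By (A.6), the matrices $Y_i=\bar S^{-1/2}(U_iU_i^T-S)\bar S^{-1/2}/n_0$ satisfy (F1) with $r=v=1/(\theta s)$. Hence $(1-\theta)\bar S\preceq A\preceq(1+\theta)\bar S$, except with probability $2de^{-\theta^3s/3}$.

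By (F2) with $t=\theta\sqrt\ell/10$, the eigenvalues of $Q_1/\ell$ and $Q_2/\ell$ lie between $(1-\theta/5)^2$ and $(1+\theta/5)^2$, except with probability $4e^{-\theta^2\ell/200}$. In that case $\|F-I\|\le\theta$. Since $d\le\theta^3s$, the event
$$\mathcal E=\{(1-\theta)^2\bar S\preceq\Lambda\preceq(1+\theta)^2\bar S\}$$
satisfies
$$\mathbb P(\mathcal E^c)\le Ce^{-c\theta^3\varepsilon s}\le C\theta.\tag{A.7}$$
On $\mathcal E$ we have $\Lambda\succeq\lambda I/2$, and so
$$\frac{\bar S}n\preceq\frac{\bar S}{(1-\theta)^4\bar n}\preceq\Gamma\preceq(1+C\theta)\frac{\bar S}n.\tag{A.8}$$

Projection onto the cube does not increase the distance to $\mu$. Therefore
$$\mathbb E\|\tilde\mu-\mu\|^2\le\min\Big\{R^2,\ \frac{R^2}{4n_0}+\frac{2R^2d^2}{n_0^2\varepsilon^2}\Big\}\le\frac{2R^2d}{n_0\varepsilon}\le\theta^2\lambda.$$
With probability at least $1-\theta$, this gives $\Sigma\preceq S\preceq\Sigma+\theta\lambda I$. Together with (A.7), (A.8) and $\lambda/n=\sigma^2$, it proves part 2.

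*Part 3.* Condition on Steps 1 and 2, and suppose that $\mathcal E$ holds. By (A.8),
$$\bar n\,\mathbb Ex_1x_1^T=\Gamma^{-1/2}S\,\Gamma^{-1/2}/\bar n\preceq(1-\theta)^4I,\qquad\bar n\,\mathbb Ex_1=\Gamma^{-1/2}(\mu-\tilde\mu).$$
Proposition 3.3 applies to the version of $W$ without the two truncations. It is within $ds\,e^{-\theta^4s/8}$ of $\mathcal N(\Gamma^{-1/2}(\mu-\tilde\mu),I)$. By (A.6), $ds\le(\theta^4s)^2$, so this distance is at most $Ce^{-\theta^4s/16}$.

Since $n-2n_0\ge\bar n+\theta n$, the truncation of $N$ is active with probability at most $e^{-\theta^2n/2}$. Since $\sqrt d\le\sqrt s/4$, the truncation of $G$ is active with probability at most $e^{-s/32}$.

If $W$ had exactly this normal law, then $\hat\mu-\mu$ would have law $\hat L$. The measure $\hat L$ is determined by Steps 1 and 2. Averaging over these steps and adding (A.7) gives
$$\mathrm{cal}(P)\le Ce^{-c\theta^4\varepsilon s}+e^{-\theta^2n/2}.\qquad∎$$

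### A.5 Proof of Theorem 3.5

Let $\mu_0$ be the mean of $P_0$. Choose a corner $x=\pm m(1,\dots,1)^T$ with $|\langle\mathbf e,x-\mu_0\rangle|\ge m\sqrt d$. Let $P_p=(1-p)P_0+p\delta_x$, with mean $\mu_p$. Put $k=\lceil48^2n^2\tau^2/(m^2d)\rceil$, so that $1\le k\le n$.

Draw $p\sim\mathrm{Beta}(k,n)$. Generate a sample from $P_p$ by taking a sample from $P_0$ and independently overwriting each entry by $x$ with probability $p$. Let $J$ be the number of overwritten entries, and let $\mathcal B$ be the event (3.4). Since $\mathbb EJ\le k$, group privacy and Jensen's inequality give
$$\mathbb P(\mathcal B)\ge\tfrac12\,\mathbb Ee^{-\varepsilon J}\ge\tfrac12e^{-\varepsilon k}.$$

Given the sample, the overwritten positions and the release, $p$ has law $\mathrm{Beta}(k+J,2n-J)$. This law is log-concave. For every value of $J$, its variance is at least
$$\frac{kn}{(3n)^2\cdot4n}=\frac k{36n^2}.$$
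By (F4), its density is at most $6n/\sqrt k$. The condition $|\langle\mathbf e,\hat\mu-\mu_p\rangle|\le\tau$ confines $p$ to an interval of length at most $2\tau/(m\sqrt d)$. So it has conditional probability at most $12n\tau/(m\sqrt{dk})\le1/4$. Consequently,
$$\mathbb P\big(\mathcal B,\ |\langle\mathbf e,\hat\mu-\mu_p\rangle|\le\tau\big)\le\tfrac14\mathbb P(\mathcal B),\qquad\mathbb P\big(\mathcal B,\ |\langle\mathbf e,w^*\rangle|\le\tau\big)\ge\tfrac12\mathbb P(\mathcal B).$$
The event $\mathcal B$ depends only on $\hat L$. Hence the two left sides differ by at most $\sup_p\mathrm{cal}(P_p)$, which is therefore at least $e^{-\varepsilon k}/8$. Removing the ceiling from $k$ costs at most a factor $e$, and $8e<22$. ∎

### A.6 Proofs of the corollaries

*Corollary 3.6.* Put $E=\varepsilon n^2\sigma^2/(m^2d)$. In the stated range, $C_0^2\le E\le n$.

Fix a universal $\theta$ so small that part 2 of Theorem 3.4 makes Algorithm 1 $\sigma$-accurate. For large $C_0$, the hypotheses of that theorem hold, and its calibration bound is at most $e^{-cE}$.

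Conversely, let $P_0$ be a point mass. By Markov's inequality, every $\sigma$-accurate release satisfies (3.4) with $\tau=2\sigma$, with probability at least $1/2$. Theorem 3.5 gives the lower bound $e^{-CE}$. ∎

*Corollary 4.1.* Each individual belongs to only one sample, so the test is $\varepsilon$-DP. The two releases are independent. We may therefore replace their errors by bootstrap draws, jointly with $\Gamma_X$ and $\Gamma_Y$, at a total variation cost of $\delta(n_1,\sigma_1)+\delta(n_2,\sigma_2)$.

Under $H_0$, this replacement turns $t^{\mathrm{cal}}$ into a copy of $t^*$, whose conditional law is continuous. The copy exceeds $q^*$ with probability $\alpha$. With $B$ draws, its rank among the $B+1$ values is uniform, which gives the same probability. This proves part 1.

In part 2, the hypotheses of Theorem 3.4 hold for large $n$, and the level bound follows by substitution. Part 2 of that theorem gives $n_1\Gamma_X\to\Sigma$ and $n_2\Gamma_Y\to\Sigma$ in probability. Since $\theta\to0$, the conditional law of $\sqrt{n_1n_2/n}\,(w_X^*-w_Y^*)$ converges in probability to $\mathcal N(0,\Sigma)$. Hence $q^*\to q_{1-\alpha}$ in probability. The same replacement and Slutsky's theorem show that $t^{\mathrm{cal}}$ converges in law to $\chi^2_d(h^T\Sigma^{-1}h)$. ∎
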